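\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}

\title{Undecidability of Euclidean to Manhattan Metric Transforms\\ via Rigidity of Locally Flat Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions turn Euclidean distances into Manhattan distances. For the other three choices of source and target among these two distances, the answer is known and is expressed through Bernstein functions. We prove a rigidity lemma for the remaining case: a transform that is linear to infinite order at zero can always be realized by projecting onto a random line and cutting that line. We use it to obtain the following results.
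\begin{enumerate}
\item No algorithm decides whether an explicitly given function transforms Euclidean distances to Manhattan distances. This holds in unbounded dimension and in every fixed dimension, on a class of functions for which Schoenberg's criterion for squared Euclidean targets is decidable.
\item No algorithm decides whether a radial kernel is the collision probability of a locality sensitive hash, or whether it is the covariance of a $\pm1$-valued random field. The second question is the classical realizability problem for two-point functions. It is undecidable already on the real line.
\item The classification of screw lines in Hilbert space by von Neumann and Schoenberg has no effective analogue in $\ell_q$, for any $1\le q<2$.
\end{enumerate}
\end{abstract}

\section{Introduction}

A Manhattan metric is a nonnegative combination of cuts. We show that if such a metric is a function of Euclidean distance, and agrees with Euclidean distance very closely at small scales, then its cuts are essentially unions of parallel slabs. We call this \emph{rigidity of locally flat cuts}. It reduces a question about all dimensions to a question about the line, and we show that the question about the line can encode arbitrary computation.

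We present three consequences first. Section~\ref{sec:metric} concerns metric transforms, Section~\ref{sec:kernel} concerns kernels that come from hashing or from random sets, and Section~\ref{sec:screw} concerns screw lines. Section~\ref{sec:tech} then explains the method.

\subsection{Metric Transforms}\label{sec:metric}

\begin{definition}[Metric transform]
A function $f$ \emph{transforms} a semi-metric space $\mathcal X$ to a semi-metric space $\mathcal Y$ if every finite $S\subseteq\mathcal X$ has a map $F:S\to\mathcal Y$ with $d_{\mathcal Y}(F(x),F(y))=f(d_{\mathcal X}(x,y))$ for all $x,y\in S$.
\end{definition}

Targets always have unbounded dimension. We write $\ell_2^d$ for $d$-dimensional Euclidean space. A statement about $d=\infty$ means the same statement in every finite dimension.

Alman, Chu, Miller, Narayanan, Sellke and Song~\cite{acm20} single out the classification of transforms between two given spaces as the central problem of the subject. Call $f\ge0$ \emph{Bernstein} if $f(0)=0$ and $(-1)^{k}f^{(k)}\le0$ on $(0,\infty)$ for all $k\ge1$. For Euclidean and Manhattan distances, the known answers are these.
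\begin{center}
\begin{tabular}{l|l|l}
 & to Euclidean & to Manhattan\\ \hline
from Manhattan & $f^2$ is Bernstein \cite{s38,acm20} & $f$ is Bernstein \cite{a80,acm20}\\
from Euclidean & $f(\sqrt t)^2$ is Bernstein \cite{s38} & ?
\end{tabular}
\end{center}

\begin{question}\label{q:main}
Which functions transform Euclidean distances to Manhattan distances?
\end{question}

There are two reasons to expect a simple answer. First, Mendel and Naor~\cite[Remark 5.11]{mn04} showed that every concave nondecreasing $f$ with $f(0)=0$ works up to a constant distortion. Second, for a Manhattan source, \cite{acm20} proves that Manhattan and squared Euclidean targets admit the same transforms. This cannot carry over literally, because $f(t)=t^2$ violates the triangle inequality. Still, one could hope that Schoenberg's criterion and a few further conditions would suffice.

\subsubsection{Main Result}

We show that Question~\ref{q:main} has no effective answer. The statement requires a class of functions with finite descriptions.

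\begin{definition}[Rational spline]
A \emph{rational spline} is an even, continuous function $h:\R\to\R$ with $h(0)=0$ and a rational period, given on one period by finitely many polynomials of degree at most two with rational coefficients and rational breakpoints.
\end{definition}

\begin{definition}[Random projection]\label{def:T}
For finite $d$, let $\Theta_d$ be the first coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\R^d$. Let $\Theta_\infty$ be a standard Gaussian. For an even Lipschitz function $h$, put
\[ T_dh(t):=\E\,h(t\Theta_d),\qquad t\ge0. \]
\end{definition}

For example, $T_1h=h$. If $h$ is a rational spline with period $Q$, then $T_3h$ is piecewise rational, and
\begin{equation}\label{eq:fourier}
h(s)=\sum_{k\ge1}a_k(1-\cos\omega_ks),\qquad T_\infty h(t)=\sum_{k\ge1}a_k\big(1-e^{-\omega_k^2t^2/2}\big),\qquad \omega_k=2\pi k/Q,
\end{equation}
with coefficients $a_k=O(k^{-2})$ in closed form.

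\begin{theorem}[Main result, informal version of Theorems~\ref{thm:formal} and~\ref{thm:promise}]\label{thm:main}
Fix $d\in\{1,2,\dots,\infty\}$. It is undecidable, given a rational spline $h$, whether $T_dh$ transforms $\ell_2^d$ to Manhattan distances. The splines for which it does are not even recursively enumerable.
\end{theorem}

So every sound system of mechanically checkable certificates misses some transform. In contrast, on the same inputs one \emph{can} decide whether $T_\infty h$ transforms Euclidean to squared Euclidean distances (Lemma~\ref{lem:decidable}). The two targets that coincide in~\cite{acm20} thus give one decidable and one undecidable problem when the source is Euclidean.

Theorem~\ref{thm:main} remains true under the promise that the transformed distances are squared Euclidean and satisfy the triangle inequality. Also, the number of points needed to exhibit a failure has no computable upper bound.

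\subsection{Kernels from Hashing and from Random Sets}\label{sec:kernel}

\begin{definition}[Hashable kernel, binary covariance]
A function $K$ is \emph{hashable} in dimension $d$ if some random map $H$ on $\R^d$ satisfies $\Pr[H(x)=H(y)]=K(\|x-y\|_2)$ for all $x,y$. It is a \emph{binary covariance} in dimension $d$ if some random map $H:\R^d\to\{\pm1\}$ satisfies $\E[H(x)H(y)]=K(\|x-y\|_2)$ for all $x,y$.
\end{definition}

The first notion is Charikar's form of locality sensitive hashing~\cite{c02}. Hashing schemes with known collision probabilities are used in nearest neighbor search~\cite{diim04} and in kernel density estimation~\cite{cs17}. Chierichetti and Kumar~\cite{ck15} classified the functions that preserve hashability of all similarities. Gorodissky and Wagner~\cite{gw26} recently gave exact schemes for the exponential kernels of the $\ell_p$ norms, $1<p\le2$. For a similarity given as a finite table, hashability is NP-hard~\cite{ckm14}.

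The problem of describing binary covariances goes back to McMillan~\cite{m55}. It reappears in geostatistics~\cite{m93} and in the study of two-phase materials~\cite{t06}, under the name \emph{realizability problem}. The known necessary and sufficient conditions are infinite families of inequalities, indexed by all finite point sets~\cite{q08,lm15}. Matheron~\cite{m93} conjectured that a simpler family suffices, and Lachi\`eze-Rey~\cite{l15} disproved this. Such families can certify that a function is not realizable. They leave open the following.

\begin{question}
Is there a finite procedure that recognizes hashable kernels, or binary covariances?
\end{question}

\subsubsection{Main Result}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:kernel}
Fix $d\in\{1,2,\dots,\infty\}$. Given a rational spline $h$, it is undecidable whether $1-T_dh$ is hashable in dimension $d$. It is also undecidable whether $1-2T_dh$ is a binary covariance in dimension $d$.
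\end{theorem}

Our positive instances are realized by stationary, isotropic fields of mean zero. The theorem therefore holds whether or not these properties are required.

\subsection{Screw Lines}\label{sec:screw}

A \emph{screw line} is a curve $F$ for which $\|F(s)-F(s')\|$ depends only on $|s-s'|$. Von Neumann and Schoenberg~\cite{ns41} classified the distance functions of screw lines in Hilbert space. For a rational spline $h$, their theorem says that $\sqrt h$ is such a function exactly when all the $a_k$ in Eq.~\eqref{eq:fourier} are nonnegative. This condition is decidable.

\subsubsection{Main Result}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:screw}
Fix $1\le q<2$. It is undecidable, given a rational spline $h\ge0$, whether $h^{1/q}$ transforms the real line to $\ell_q$.
\end{theorem}

All of our results concern exact identities, as do the classifications in the table. We make no claim about the hardness of approximate versions. For $1<q<2$, we prove Theorem~\ref{thm:screw} only for a one-dimensional source.

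\section{Technique Overview}\label{sec:tech}

\subsection{Key Lemma}

\begin{definition}[Flat function, line transform]
A function $f$ on $[0,\infty)$ is \emph{flat} if there is a constant $c$ such that $f(t)=ct+O(t^N)$ as $t\to0$, for every $N$. An even function $h:\R\to\R$ is a \emph{line transform} if it transforms the real line to Manhattan distances.
\end{definition}

Every line transform $h$ gives a Euclidean transform $T_dh$: project the points onto a random line and use $h$ there. The key lemma says that all flat transforms arise in this way.

\begin{lemma}[Rigidity of locally flat cuts, restated as Lemma~\ref{lem:key}]\label{lem:key_informal}
A flat function $f$ transforms $\ell_2^d$ to Manhattan distances if and only if $f=T_dh$ for a Lipschitz line transform $h$.
\end{lemma}

\paragraph{Warm-up: the linear function.}
Let $f(t)=t$, and let $y$ lie on the segment $[x,x']$. The triangle inequality for these three points is tight, so no cut of positive weight separates $y$ from both $x$ and $x'$. Both sides of a cut are therefore convex, and the cut is a half-space.

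\paragraph{Proof idea.}
For flat $f$, the same inequality is tight up to an error $O(r^N)$ on segments of length $r$. This error survives a union bound over a grid with $r^{-O(1)}$ points. After removing cuts of negligible total weight, every cut is a half-space inside every ball of radius $r$. We then follow a piece of boundary from ball to ball and find that it extends to a long, straight wall. Two walls cannot cross, since a crossing does not look like a half-space. Hence all walls near the origin are nearly parallel, and the cut depends on one linear form.

\paragraph{Related Work.}
The use of tight triangle inequalities to force structure on cuts is due to Cheeger and Kleiner~\cite{ck10} and Lee and Raghavendra~\cite{lr10}, and was made quantitative for the Heisenberg group by Cheeger, Kleiner and Naor~\cite{ckn11}. These arguments find half-spaces at some small scale. Here we need the shape of the cuts at all scales. The operator $T_d$ is Matheron's turning bands operator~\cite{m73}.

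Deciding whether a finite metric is Manhattan is NP-hard~\cite{ad91}. On $\Z^2$, tilings make it undecidable whether certain local data extend to a translation invariant measure~\cite{gkls17,wn18}. In those problems, the long-range statistics are left free. In ours, the entire two-point function is prescribed, and it is a function of one variable. Our encoding of Post's problem by matrix products is the standard one from the theory of weighted and probabilistic automata; see~\cite{p71}. We also use the classical Fr\'echet--Hoeffding principle that the monotone coupling maximizes covariance.

\paragraph{Use in Applications.}
If a spline $h$ is a multiple of $|s|$ near zero, then $T_dh$ is flat. Since $T_d$ is injective, Lemma~\ref{lem:key_informal} shows that $T_dh$ is a transform exactly when $h$ is a line transform. Two further steps show that this property of $h$ is undecidable.

\subsection{From Cuts to Differences}

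A periodic cut of the line is a two-coloring that switches color at points $\dots<p_0<p_1<\cdots$. The second derivative of the associated metric is a multiple of $\sum_{i,l}(-1)^l\delta_{p_{i+l}-p_i}$. In general, terms of opposite sign can cancel. We choose $h$ so that every gap $p_{i+1}-p_i$ is forced to be close to $1$, which rules out cancellation. Small offsets then identify the index of each gap. As a result, $h$ prescribes the distribution of every difference $X_j-X_i$ of a finite random vector, and $h$ is a line transform exactly when such a vector exists.

\subsection{From Differences to Computation}

Prescribed differences can force one uniform random variable to be an affine function of another. They can also impose linear equations on the conditional probability $\sigma(u)$ that a hidden bit equals $1$, given a uniform variable $u$. We use equations that relate $\sigma(u)$ to $\sigma(Bu \bmod 1)$. These read the base-$B$ digits of $u$ one at a time and multiply matrices along the way. Their unique solution is a valid probability exactly when an instance of Post's correspondence problem has no match. The solution is complicated, but each difference sees only a simple combination of its entries. So all the distributions can be written down without knowing the answer.

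\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:diff} reduces Post's problem to a problem about prescribed differences, and Section~\ref{sec:line} encodes that problem in a spline. Section~\ref{sec:final} deduces Theorems~\ref{thm:main}, \ref{thm:kernel} and~\ref{thm:screw}. Section~\ref{sec:key} proves the key lemma, using only Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed Euclidean ball, and $\delta_x$ for a point mass. Second derivatives of Lipschitz functions are taken in the sense of distributions.

\subsection{Standard Facts}

\begin{fact}[Cut cone, {\cite[Chapter 4]{dl97}}]\label{fact:cut}
A function $D$ on pairs from a finite set $S$ is a Manhattan distance if and only if $D(x,y)=\sum_{A\subseteq S}w_A|\one_A(x)-\one_A(y)|$ with all $w_A\ge0$. In particular, Manhattan distances on $S$ form a closed polyhedral cone, and they are squared Euclidean.
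\end{fact}

\begin{fact}[Schoenberg~\cite{s38}]\label{fact:sch}
A continuous $f$ with $f(0)=0$ transforms $\ell_2^\infty$ to squared Euclidean distances if and only if $f(\sqrt t)$ is Bernstein.
\end{fact}

A \emph{Post instance} is a finite list of pairs $(\alpha_a,\beta_a)$ of words over $\{1,2\}$. A \emph{match} is a nonempty sequence $a_1\dots a_k$ with $\alpha_{a_1}\cdots\alpha_{a_k}=\beta_{a_1}\cdots\beta_{a_k}$.

\begin{fact}[Post~\cite{p46}]\label{fact:post}
It is undecidable whether a Post instance has a match. Since matches can be searched for, the instances without one are not recursively enumerable.
\end{fact}

\subsection{Random Projections}

For finite $d$, let $g$ be uniform on the sphere of radius $\sqrt d$. For $d=\infty$, let $g$ be a standard Gaussian vector in the finite dimension under consideration. By rotation invariance,
\begin{equation}\label{eq:proj}
T_dh(\|x-y\|)=\E\,h(\langle g,x\rangle-\langle g,y\rangle).
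\end{equation}

\begin{lemma}\label{lem:T}
Let $h$ be even and Lipschitz, and let $d\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item If $h$ sends all sets of at most $N$ reals to Manhattan distances, then $T_dh$ does the same for all sets of at most $N$ points in $\ell_2^d$.
\item If $h(s)=c|s|$ on $[-1,1]$, then $T_dh$ is flat.
\item If $T_dh=0$, then $h=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from Eq.~\eqref{eq:proj}, since an average of points in a closed convex cone stays in the cone.

For part 2, there is a constant $C$ with $|h(s)-c|s||\le C|s|^N$ for all $s$ and all $N\ge1$. Hence $|T_dh(t)-ct\,\E|\Theta_d||\le Ct^N\E|\Theta_d|^N$.

For part 3, $\Theta_\infty$ has the law of $\Theta_d$ times an independent positive variable. So $T_\infty h=0$, that is, $\int_0^\infty h(s)e^{-s^2/(2t^2)}\d s=0$ for all $t>0$. Uniqueness of the Laplace transform, in the variable $s^2$, gives $h=0$.
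\end{proof}

\section{Prescribed Differences Are Undecidable}\label{sec:diff}

There are two steps.
\begin{itemize}
\item Section~\ref{sec:system} turns a Post instance into linear equations for functions on $[0,1)$.
\item Section~\ref{sec:diffmain} imposes these equations through the differences of a random vector.
\end{itemize}

\subsection{A System of Functional Equations}\label{sec:system}

Functions on $[0,1)$ are extended by zero and identified if they agree almost everywhere. For an affine map $\pi(u)=\kappa u+b$ with $\kappa>0$, let $\pi_\#\sigma(x)=\kappa^{-1}\sigma((x-b)/\kappa)$. This is the density of the image of $\sigma(u)\d u$ under $\pi$.

\begin{definition}[Transfer system]
A \emph{transfer system} in measurable unknowns $\sigma_1,\dots,\sigma_n:[0,1)\to\R$ is a list of equations
\begin{equation}\label{eq:system}
\sum_{i\in S_j}(\pi_{j,i})_\#\sigma_i=\rho_j,\qquad j\in[J].
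\end{equation}
Here the sets $S_j\subseteq[n]$ cover $[n]$. Each $\pi_{j,i}:[0,1)\to[0,1)$ is affine, with rational coefficients and positive slope. Each $\rho_j$ is a step function with rational values and breakpoints.
\end{definition}

\begin{lemma}\label{lem:system}
From a Post instance one can compute a transfer system with the following properties.
\begin{enumerate}
\item It has a unique solution. The solution is bounded, and the integrals $\int\sigma_i$ are rational numbers computable from the instance.
\item All $\sigma_i$ take values in $[0,1]$ almost everywhere if and only if the instance has no match.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Constructing the matrices.}
Index the pairs by $a\in[B-1]$. For a word over $\{1,2\}$, put $\mathrm{val}(c_1\dots c_k)=\sum_ic_i3^{i-1}$. This map is injective. For $w=a_1\dots a_k$, put $x(w)=\mathrm{val}(\alpha_{a_1}\cdots\alpha_{a_k})$ and $y(w)=\mathrm{val}(\beta_{a_1}\cdots\beta_{a_k})$. Then $x(aw)=\mathrm{val}(\alpha_a)+3^{|\alpha_a|}x(w)$, and likewise for $y$. So the vector
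\[ v(w)=(1,\ x,\ y,\ x^2,\ xy,\ y^2)^\top \]
satisfies $v(aw)=M_av(w)$ for computable nonnegative integer matrices $M_a$. At the empty word it equals $e_1$. Let $C$ be the largest row sum of any $M_a$. The entries of $v(w)$ lie in $[0,C^{|w|}]$.

\textbf{Constructing the equations.}
With $\vec\sigma=(\sigma_1,\dots,\sigma_6)^\top$, consider
\begin{align}
C\vec\sigma(u)&=C\,\one_{[0,1/B)}(u)\,e_1+\sum_{a=1}^{B-1}M_a\vec\sigma(Bu-a),\label{eq:rec}\\
\sigma_7&=\sigma_4-2\sigma_5+\sigma_6-\sigma_1+\one_{[0,1/B)}.\label{eq:test}
\end{align}
Almost every $u$ has a zero among its base-$B$ digits. Let $w(u)$ be the word before the first zero. On the right of Eq.~\eqref{eq:rec}, only the term belonging to the first digit of $u$ contributes. Induction on $|w(u)|$ shows that the unique solution is
\[ \vec\sigma(u)=C^{-|w(u)|}\,v(w(u))\in[0,1]^6. \]
Thus $\sigma_7(u)=0$ if $w=w(u)$ is empty, and otherwise
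\[ \sigma_7(u)=C^{-|w|}\big((x(w)-y(w))^2-1\big). \]
This is at most $1$, because $(x-y)^2\le\max(x^2,y^2)$. It is negative exactly when $w$ is a match. Every word occupies an interval of positive length, so property 2 holds.

Integrating Eq.~\eqref{eq:rec} gives
\[ \Big(\mathrm{Id}-\frac1{BC}\sum_aM_a\Big)\int\vec\sigma=\frac{e_1}{B}. \]
The subtracted matrix has row sums at most $(B-1)/B$, so this rational system is invertible. Together with Eq.~\eqref{eq:test}, this gives property 1.

\textbf{Passing to the required form.}
Multiply Eq.~\eqref{eq:rec} by $B$, and write integer multiples as repeated terms. Every scalar equation now sets a sum of terms $\pm\pi_\#\sigma_i$ equal to a rational step function, where $\pi(u)=u$ or $\pi(u)=(u+a)/B$.

For each term, introduce two fresh unknowns $\sigma',\sigma''$ and the equations $\sigma_i+\sigma'=1$ and $\sigma'+\sigma''=1$ on $[0,1)$. Replace a term $\pi_\#\sigma_i$ by $\pi_\#\sigma''$. Replace a term $-\pi_\#\sigma_i$ by $\pi_\#\sigma'-\pi_\#1$, and move $\pi_\#1$ to the right side. The result is a transfer system. Each new unknown is forced to equal some $\sigma_i$ or $1-\sigma_i$, so both properties are preserved.
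\end{proof}

\subsection{Main Result}\label{sec:diffmain}

\begin{definition}[Difference problem]
A \emph{step measure} is a finite rational linear combination of point masses at rationals and uniform distributions on intervals with rational endpoints. A \emph{difference problem} consists of step probability measures $\mu_{i,j}$ for $0\le i<j<m$. It is \emph{feasible} if there are real random variables $X_0,\dots,X_{m-1}$ with $X_j-X_i\sim\mu_{i,j}$ for all $i<j$.
\end{definition}

\begin{theorem}\label{thm:diff}
From a Post instance one can compute a difference problem that is feasible if and only if the instance has no match.
\end{theorem}

\begin{proof}
\textbf{Constructing the measures.}
Take the system from Lemma~\ref{lem:system} and its solution $(\sigma_i)$. Define a signed measure $\mathbb P$ of total mass $1$ on triples $(I,U,V)\in[n]\times[0,1)\times\{0,1\}$. It has density $\sigma_i(u)/n$ at $(i,u,1)$ and density $(1-\sigma_i(u))/n$ at $(i,u,0)$. The marginal of $(I,U)$ is uniform. Put
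\[ Y_j=\begin{cases}\pi_{j,I}(U)&\text{if }I\in S_j,\\ 0&\text{otherwise,}\end{cases}\qquad\qquad X=(0,\ I,\ V,\ -Y_1,\dots,-Y_J). \]
For each pair of coordinates of $X$, we prescribe the image of $\mathbb P$ under their difference. These images are computable step measures:
\begin{itemize}
\item A difference that does not involve $V$ is, for each value of $I$, a rational affine function of $U$.
\item The images under $V$ and $V-I$ depend only on the integrals $\int\sigma_i$.
\item The image under $V+Y_j$ is determined by the law of $Y_j$ and by the image of $\mathbb P|_{V=1}$ under $Y_j$. By Eq.~\eqref{eq:system}, the latter is
\begin{equation}\label{eq:visible}
\frac1n\,\rho_j(x)\,\d x+\frac1n\Big(\sum_{i\notin S_j}\int\sigma_i\Big)\delta_0.
\end{equation}
\end{itemize}
We can check whether all these measures are nonnegative. If one is not, then $\mathbb P$ is not nonnegative, so there is a match. In that case we output the infeasible problem $\mu_{0,1}=\mu_{1,2}=\mu_{0,2}=\delta_1$. Otherwise we output the computed measures.

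\textbf{No match implies feasibility.}
In this case $\mathbb P$ is a probability measure, and $X$ is a solution.

\textbf{Feasibility implies no match.}
Take any solution, subtract its first coordinate, and write the result as $(0,I',V',-Y_1',\dots,-Y_J')$. Then $I'$, $V'$ and each $Y_j'$ have the laws of $I$, $V$ and $Y_j$. In particular, $I'$ and $V'$ are integers and $Y_j'\in[0,1)$. Taking integer and fractional parts of $I'+Y_j'$ and $V'+Y_j'$, we see that the pairs $(I',Y_j')$ and $(V',Y_j')$ also have the intended laws.

So, given $I'=i\in S_j$, we have $Y_j'=\pi_{j,i}(U_j)$ with $U_j$ uniform on $[0,1)$. Given $I'\notin S_j$, we have $Y_j'=0$. The laws of $Y'_j$, $Y'_k$ and $Y_j'-Y_k'$ determine $\E[Y_j'Y_k']$. Writing $\kappa_{j,i}>0$ for the slope of $\pi_{j,i}$ and conditioning on $I'$, we get
\[ 0=\E[Y_jY_k]-\E[Y_j'Y_k']=\frac1{2n}\sum_{i\in S_j\cap S_k}\kappa_{j,i}\,\kappa_{k,i}\,\E\big[(U_j-U_k)^2\mid I'=i\big]. \]
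Hence, on the event $I'=i$, all the $U_j$ with $i\in S_j$ agree almost surely. Call their common value $U'$, and define
\[ \tilde\sigma_i(u)=\Pr[V'=1\mid I'=i,\ U'=u]\in[0,1]. \]
On the event $V'=1$, the absolutely continuous part of the law of $Y_j'$ has density $\frac1n\sum_{i\in S_j}(\pi_{j,i})_\#\tilde\sigma_i$. Comparison with Eq.~\eqref{eq:visible} shows that $(\tilde\sigma_i)$ solves the transfer system. By Lemma~\ref{lem:system}, there is no match.
\end{proof}

\section{Transforming the Line to Manhattan}\label{sec:line}

We now encode a difference problem in a spline.
\begin{itemize}
\item Section~\ref{sec:color} represents periodic line transforms as mixtures of colorings.
\item Section~\ref{sec:spline} constructs the spline.
\item Section~\ref{sec:linemain} proves that it is a line transform exactly when the problem is feasible.
\end{itemize}

\subsection{Periodic Colorings}\label{sec:color}

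Fix a rational $P>1$. A \emph{coloring} is a nonconstant, $2P$-periodic step function $\chi:\R\to\{\pm1\}$. Let $(p_i)_{i\in\Z}$ be its switch points in increasing order, and let $k(\chi)$ be their number per period. The intervals $[p_i,p_{i+1}]$ are its \emph{gaps}. With $u$ uniform on $[0,2P)$, put
\[ h_\chi(s)=\Pr[\chi(u)\ne\chi(u+s)]=\frac12-\frac1{4P}\int_0^{2P}\chi(u)\chi(u+s)\,\d u. \]
Since $\chi'=\pm2\sum_i(-1)^i\delta_{p_i}$, we have
\begin{equation}\label{eq:second}
h_\chi''=\frac1P\sum_{l\in\Z}(-1)^l\sum_{i=1}^{k(\chi)}\delta_{p_{i+l}-p_i}.
\end{equation}
Let $\mathcal C$ be the set of colorings whose gaps all have length at least $1$. It is compact in $L_1[0,2P]$, and $\chi\mapsto h_\chi(s)$ is continuous on it for each $s$.

\begin{lemma}\label{lem:mixture}
Let $h$ be a continuous line transform with period $2P$ and with $h(s)=c|s|$ on $[-1,1]$. Then $h=\int h_\chi\,\d w(\chi)$ for a finite nonnegative measure $w$ on $\mathcal C$.
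\end{lemma}

\begin{proof}
Take a positive integer $n$ with $2Pn\in\Z$, and apply Fact~\ref{fact:cut} to the cyclic group $\frac1n\Z/2P\Z$. Each nontrivial cut gives a coloring that is constant on the cells $[j/n,(j+1)/n)$. Averaging over translations of the group gives
\[ h(s)=\sum_\chi w_\chi h_\chi(s)\qquad\text{for }s\in\tfrac1n\Z. \]
For these colorings, $nh_\chi(1/n)=k(\chi)/(2P)$. This is the expected number of switch points in a random window of length $1$. On the other hand, $h_\chi(1)$ is the probability that this number is odd. Hence $h_\chi(1)\le nh_\chi(1/n)$, with equality only if $\chi\in\mathcal C$. As $h(1)=nh(1/n)$, all the weight lies on $\mathcal C$.

Also $c=\sum w_\chi k(\chi)/(2P)\ge\sum w_\chi/P$, so the total weight is bounded independently of $n$. Take a weak limit along a subsequence of $n=j!$. It represents $h$ at all rational $s$, and therefore everywhere by continuity.
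\end{proof}

\subsection{Constructing the Spline}\label{sec:spline}

Fix a difference problem. By duplicating variables, assume that $m\ge3$ is odd. Put
\[ \lambda=\frac1{4m(m+1)^m}. \]
By rescaling, assume that every $\mu_{i,j}$ is supported in $[-\lambda/(4m),\lambda/(4m)]$. Let $\mu_{i,i}=\delta_0$, let $\mu_{j,i}$ be the reflection of $\mu_{i,j}$, and read indices modulo $m$.

Define nominal gap lengths $\gamma_i=1+\lambda(m+1)^i$ for $0\le i<m$, extended periodically. Define nominal switch points by $o_0=0$ and $o_{i+1}-o_i=\gamma_i$ for $i\in\Z$. Let $P=o_m$. For $l\in\Z$, put
\[ \nu_l^*=\sum_{i=0}^{m-1}\delta_{o_{i+l}-o_i}*\mu_{i,i+l}. \]
Each $\nu_l^*$ has mass $m$, and $\nu_0^*=m\delta_0$. The measure $\nu^*_{-l}$ is the reflection of $\nu_l^*$, and $\nu^*_{l+m}$ is its translate by $P$. For $l\ge1$, the support of $\nu_l^*$ lies in $[l,\,l+l/(4m)]$.

Let $h$ be the unique even continuous function with
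\begin{equation}\label{eq:defh}
h(0)=0,\qquad h''=\frac2P\sum_{l\in\Z}(-1)^l\nu_l^*.
\end{equation}

\begin{lemma}\label{lem:spline}
The function $h$ is a rational spline of period $2P$, computable from the difference problem. It satisfies $h(s)=(m/P)|s|$ on $[-1,1]$, and $h(s)+h(s+P)=h(P)$ for all $s$.
\end{lemma}

\begin{proof}
On $(-1,1)$ we have $h''=(2m/P)\delta_0$, which gives the first identity. Since $m$ is odd, translation by $P$ changes the sign of $h''$. So $h(s)+h(s+P)$ is affine. It equals $h(P)$ at both $s=0$ and $s=-P$, so it is constant. This implies that $h$ has period $2P$. Finally, $h''$ is a computable step measure on $[0,2P]$, and we integrate it twice.
\end{proof}

\subsection{Main Result}\label{sec:linemain}

\begin{theorem}\label{thm:line}
For the spline $h$ of Eq.~\eqref{eq:defh}, the following are equivalent.
\begin{enumerate}
\item The difference problem is feasible.
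\item $h=\E\,h_\chi$ for a random coloring $\chi$ that satisfies $\chi(s+P)=-\chi(s)$.
\item $h$ is a line transform.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Given a solution $X$, put $p_i=o_i+X_{i\bmod m}-X_0$. These points increase, with gaps of length at least $1$, and $p_{i+m}=p_i+P$. Let $\chi=(-1)^i$ on $[p_i,p_{i+1})$. Since $m$ is odd, $\chi(s+P)=-\chi(s)$. By Eq.~\eqref{eq:second} with $k(\chi)=2m$, the even function $\E\,h_\chi$ satisfies Eq.~\eqref{eq:defh}.

$(2)\Rightarrow(3)$. We have $h(s-s')=\Pr[\chi(u+s)\ne\chi(u+s')]$, which is an average of cuts.

$(3)\Rightarrow(1)$. Take $w$ from Lemma~\ref{lem:mixture}, and define
\[ \nu_l=\frac12\int\sum_{i=1}^{k(\chi)}\delta_{p_{i+l}-p_i}\,\d w(\chi). \]
Equations~\eqref{eq:second} and~\eqref{eq:defh} give
\begin{equation}\label{eq:alt}
\sum_l(-1)^l\nu_l=\sum_l(-1)^l\nu_l^*.
\end{equation}

\textbf{Ruling out cancellation.}
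For $l\ge1$, the measure $\nu_l$ is supported in $[l,\infty)$, and $\nu_{-l}$ is its reflection. All the $\nu_l$ have the same mass. Comparing the atoms at $0$ in Eq.~\eqref{eq:alt} shows that this mass is $m$.

Restricting Eq.~\eqref{eq:alt} to $[1,2)$ gives $\nu_1|_{[1,2)}=\nu_1^*$. This already accounts for mass $m$, so $\nu_1=\nu_1^*$. Hence, for almost every $\chi$, all gaps have length in $[1,1+1/(4m)]$. It follows that $\nu_l$ is supported in $[l,l+l/(4m)]$ for $l\ge1$. Restricting Eq.~\eqref{eq:alt} to $[l,l+1)$ now yields
\begin{equation}\label{eq:match}
\nu_l=\nu_l^*\qquad(1\le l\le m).
\end{equation}

\textbf{Identifying the gaps.}
The statements in this step hold for almost every $\chi$. Since $\nu_1=\nu_1^*$, each gap has length within $\lambda/(4m)$ of exactly one of $\gamma_0,\dots,\gamma_{m-1}$. Call that index the \emph{type} of the gap.

A run of $l\le m$ consecutive gaps with types $i_1,\dots,i_l$ has length within $\lambda/4$ of
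\[ l+\lambda\sum_{j=1}^l(m+1)^{i_j}. \]
So the length of the run determines the integer $\sum_j(m+1)^{i_j}$. The digits of this integer in base $m+1$ determine the multiset of types. By Eq.~\eqref{eq:match}, that multiset must be an interval $\{i,\dots,i+l-1\}$ modulo $m$.

For $l=m$, we learn that any $m$ consecutive gaps have distinct types. Their total length is exactly $P$, because $\nu_m^*=m\delta_P$. Thus $p_{i+m}=p_i+P$ and $k(\chi)=2m$. As $\nu_0$ has mass $m$, the measure $w$ is a probability measure.

For $l=2$, we learn that adjacent gaps have adjacent types modulo $m$. So the types run around $\Z/m\Z$ in increasing or in decreasing order. Reflecting $\chi$ preserves the lengths of its runs, so we may assume that the order is increasing.

\textbf{Reading off the random vector.}
Index the switch points so that $[p_i,p_{i+1}]$ has type $i\bmod m$. Put $X_i=p_i-p_0-o_i$, which is $m$-periodic in $i$. Under $w$,
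\[ \nu_l=\sum_{i=0}^{m-1}\delta_{o_{i+l}-o_i}*\mathrm{Law}(X_{i+l}-X_i). \]
For $1\le l<m$, the $m$ centers $o_{i+l}-o_i$ are distinct points of $l+\lambda\Z$. Each summand, both here and in $\nu_l^*$, is supported within $\lambda/4$ of its center. So Eq.~\eqref{eq:match} holds summand by summand, which says that $X_{i+l}-X_i\sim\mu_{i,i+l}$.
\end{proof}

\section{Transforming Euclidean to Manhattan}\label{sec:final}

This section assembles the results of the introduction.
\begin{itemize}
\item Section~\ref{sec:tools} treats $\ell_q$ targets and squared Euclidean targets.
\item Section~\ref{sec:finalmain} proves the undecidability theorems.
\end{itemize}

\subsection{Useful Tools}\label{sec:tools}

\begin{lemma}\label{lem:q}
Let $1\le q<2$. Let $h\ge0$ be even, with $h(s)+h(s+P)=h(P)$ for all $s$. Then $h^{1/q}$ transforms the line to $\ell_q$ if and only if $h$ is a line transform.
\end{lemma}

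\begin{proof}
A cut decomposition of $h$ gives an embedding into $\ell_q$ with coordinates $w_A^{1/q}\one_A$.

For the converse, recall that $|z|^q=c_q\int_0^\infty(1-\cos\xi z)\,\xi^{-1-q}\d\xi$ with $c_q>0$. Hence, for reals $a,a',b,b'$,
\begin{multline}\label{eq:quad}
|a-b|^q+|a-b'|^q+|a'-b|^q+|a'-b'|^q-|a-a'|^q-|b-b'|^q\\
=\frac{c_q}2\int_0^\infty\big|e^{\mathrm i\xi a}+e^{\mathrm i\xi a'}-e^{\mathrm i\xi b}-e^{\mathrm i\xi b'}\big|^2\,\xi^{-1-q}\,\d\xi.
\end{multline}
This is nonnegative, and it vanishes only if $\{a,a'\}=\{b,b'\}$.

Let $S\subset\R$ be finite with $0\in S$. On $S\cup(S+P)$, write $h(s-s')=\sum_j|F_j(s)-F_j(s')|^q$. Fix $s\in S$. Apply Eq.~\eqref{eq:quad} to the values of $F_j$ at $0,P,s,s+P$, and sum over $j$. The left sides add up to
\[ 2h(s)+h(s+P)+h(s-P)-2h(P)=0. \]
So $F_j(s)\in\{F_j(0),F_j(P)\}$ for every $j$. Each $F_j$ thus takes at most two values on $S$, and $|F_j(s)-F_j(s')|^q$ is a multiple of a cut.
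\end{proof}

\begin{lemma}\label{lem:decidable}
Let $h$ be a rational spline, with coefficients $a_k$ as in Eq.~\eqref{eq:fourier}. The following are equivalent, and they are decidable.
\begin{enumerate}
\item All $a_k$ are nonnegative.
\item $h$ transforms the line to squared Euclidean distances.
\item $T_\infty h$ transforms $\ell_2^\infty$ to squared Euclidean distances.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $h(s-s')=\frac12\sum_ka_k|e^{\mathrm i\omega_ks}-e^{\mathrm i\omega_ks'}|^2$, (1) implies (2). Squared Euclidean distances are of negative type, so (2) implies
\[ -a_k\frac{Q^2}4=\int_0^Q\!\!\int_0^Qh(s-s')\cos(\omega_ks)\cos(\omega_ks')\,\d s\,\d s'\le0, \]
which is (1). The equivalence of (1) and (3) follows from Eq.~\eqref{eq:fourier}, Fact~\ref{fact:sch}, Bernstein's theorem on completely monotone functions, and uniqueness of the Laplace transform.

To decide (1), let $s_j$ be the breakpoints in one period. Let $b_j$ be the jump of $h'$ at $s_j$, and let $b_j'$ be the jump of the piecewise constant part of $h''$. Integration by parts gives
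\[ \frac Q2\,\omega_k^2a_k=\sum_jb_j\cos\omega_ks_j-\frac1{\omega_k}\sum_jb_j'\sin\omega_ks_j=A_k+\frac{A_k'}{\pi k}. \]
Here $A_k$ and $A_k'$ are computable real algebraic numbers, periodic in $k$ with a computable period $k_0$. On a residue class modulo $k_0$, the right side is monotone in $k$ and tends to $A_k$. So (1) holds if and only if $A_k\ge0$ and $\pi kA_k+A_k'\ge0$ for all $k\in[k_0]$. Since $\pi$ is transcendental, $\pi kA_k+A_k'$ vanishes only when $A_k=A_k'=0$. All these signs can therefore be computed.
\end{proof}

\subsection{Main Results}\label{sec:finalmain}

\begin{theorem}[Formal version of Theorems~\ref{thm:main}, \ref{thm:kernel} and~\ref{thm:screw}]\label{thm:formal}
From a Post instance one can compute a rational spline $h$ such that, for every $d\in\{1,2,\dots,\infty\}$ and every $q\in[1,2)$, the following are equivalent.
\begin{enumerate}
\item The instance has no match.
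\item $1-2T_dh$ is a binary covariance in dimension $d$.
\item $1-T_dh$ is hashable in dimension $d$.
\item $T_dh$ transforms $\ell_2^d$ to Manhattan distances.
\item $h\ge0$, and $h^{1/q}$ transforms the line to $\ell_q$.
\end{enumerate}
Consequently, for each of (2)--(5), the set of rational splines with that property is not recursively enumerable.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:diff} and then the construction of Section~\ref{sec:spline}. By Theorem~\ref{thm:line}, (1) holds if and only if $h$ is a line transform. Lemmas~\ref{lem:spline} and~\ref{lem:q} then give $(1)\Leftrightarrow(5)$.

$(1)\Rightarrow(2)$. Take $\chi$ from Theorem~\ref{thm:line}, $g$ as in Eq.~\eqref{eq:proj}, and $u$ uniform on $[0,2P)$, all independent. The field
\[ H(x)=\chi(\langle g,x\rangle+u) \]
is stationary and isotropic, and has mean zero. It satisfies $\Pr[H(x)\ne H(y)]=T_dh(\|x-y\|)$.

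$(2)\Rightarrow(3)$. Use the field itself as a hash with two buckets.

$(3)\Rightarrow(4)$. On a finite set, $\one[H(x)\ne H(y)]=\frac12\sum_A|\one_A(x)-\one_A(y)|$, where $A$ ranges over the buckets. Take expectations and use Fact~\ref{fact:cut}. This implication is due to Charikar~\cite{c02}.

$(4)\Rightarrow(1)$. By Lemmas~\ref{lem:spline} and~\ref{lem:T}, the function $T_dh$ is flat. Lemma~\ref{lem:key} gives a Lipschitz line transform $\tilde h$ with $T_d\tilde h=T_dh$. By Lemma~\ref{lem:T}, $h=\tilde h$, so $h$ is a line transform.

The last assertion follows from Fact~\ref{fact:post}.
\end{proof}

\begin{theorem}[Local tests do not help]\label{thm:promise}
Fix $d\in\{1,2,\dots,\infty\}$ and a computable function $N$ from rational splines to positive integers. Property (4) of Theorem~\ref{thm:formal} remains undecidable under the promise that $T_dh$
\begin{enumerate}
\item[(a)] transforms $\ell_2^d$ to squared Euclidean distances, and
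\item[(b)] sends every set of at most $N(h)$ points in $\ell_2^d$ to Manhattan distances.
\end{enumerate}
In particular, some spline satisfies (a) and (b) but not (4).
\end{theorem}

\begin{proof}
Consider the following test on $h$: all $a_k$ are nonnegative, and $h$ sends every $N(h)$-tuple of reals to Manhattan distances. The first condition is decidable by Lemma~\ref{lem:decidable}. In the second, the points may be taken from one period. By Fact~\ref{fact:cut}, it is then a first-order sentence over the real field, and so it is decidable by Tarski's theorem.

Every line transform passes the test. Every spline that passes satisfies (a) and (b), by Eq.~\eqref{eq:proj} and Lemmas~\ref{lem:decidable} and~\ref{lem:T}.

Given a Post instance, compute $h$ as in Theorem~\ref{thm:formal} and run the test. If $h$ fails, there is a match. If it passes, an algorithm for the promise problem would tell us whether there is a match. This contradicts Fact~\ref{fact:post}.
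\end{proof}

\section{Rigidity of Locally Flat Cuts}\label{sec:key}

The proof of the key lemma has four parts.
\begin{itemize}
\item Section~\ref{sec:local} shows that almost all cuts are locally half-spaces.
\item Section~\ref{sec:walls} extends their boundaries to nearly parallel walls.
\item Section~\ref{sec:slabs} replaces each cut by a union of slabs.
\item Section~\ref{sec:keymain} extracts a line transform.
\end{itemize}

Until the last step, fix a finite $d\ge2$ and a flat $f$, with slope $c$ at zero, that transforms $\ell_2^d$ to Manhattan distances. The triangle inequality on a line gives $f(t)\le nf(t/n)\to ct$ and $|f(t)-f(t')|\le f(|t-t'|)$. So $f$ is $c$-Lipschitz.

Let $r>0$ be sufficiently small, and put
\[ \tau=r^{10},\qquad L=r^{-1/4},\qquad R=r^{-2}. \]
Implied constants may depend on $d$ and $f$, but not on $r$ or on a cut. Let $\Gamma$ be the part of the grid $(\tau/\sqrt d)\Z^d$ inside $B(0,4R)$. Then $|\Gamma|\le r^{-O(1)}$. For $x\in B(0,3R)$, let $\lfloor x\rfloor\in\Gamma$ be obtained by rounding each coordinate down, so that $\|x-\lfloor x\rfloor\|\le\tau$. A set $A\subseteq\Gamma$ colors all of $B(0,3R)$: we put $\chi_A(x)=1$ if $\lfloor x\rfloor\in A$, and $\chi_A(x)=-1$ otherwise.

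\begin{definition}[Locally flat cut]
A \emph{unit form} is an affine function $\psi$ with $\|\nabla\psi\|=1$. It \emph{fits} $\chi$ on a ball \emph{with tolerance} $\eta$ if $\chi(x)=\operatorname{sign}\psi(x)$ at every point of the ball where $|\psi(x)|>\eta$. A set $A\subseteq\Gamma$ is \emph{locally flat} if, for every $z\in B(0,2R)$, some unit form fits $\chi_A$ on $B(z,r)$ with tolerance $\tau$.
\end{definition}

\subsection{Almost All Cuts Are Locally Flat}\label{sec:local}

\begin{lemma}\label{lem:local}
There are weights $w_A\ge0$ on the locally flat subsets of $\Gamma$, of total weight at most $r^{-O(1)}$, such that uniformly for $x,y\in B(0,3R)$,
\begin{equation}\label{eq:local}
\sum_Aw_A\,\one[\chi_A(x)\ne\chi_A(y)]=f(\|x-y\|)+O(r).
\end{equation}
\end{lemma}

\begin{proof}
Call a pair $(S,S')$ of subsets of $\Gamma$ a \emph{conflict} if each has at most $d+1$ points, their union has diameter at most $4r$, and their convex hulls meet. There are at most $r^{-O(1)}$ conflicts.

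For each conflict, fix a common point $z$ of the two hulls. Writing $S=\{x_1,\dots,x_k\}$, choose a chain with $z_1=x_1$, $z_i\in[z_{i-1},x_i]$ and $z_k=z$. Do the same for $S'$. Add all the chain points to $\Gamma$, and apply Fact~\ref{fact:cut} to the distances $f(\|x-y\|)$ on the resulting finite set.

Suppose $y\in[x,x']$ and $\|x-x'\|\le4r$, with all three points in this set. The total weight of the cuts that separate $y$ from both $x$ and $x'$ is
\[ \tfrac12\big(f(\|x-y\|)+f(\|y-x'\|)-f(\|x-x'\|)\big). \]
By flatness, this is $O_N(r^N)$ for every $N$.

Say that a cut $A$ \emph{realizes} a conflict if $S\subseteq A$ and $S'\cap A=\emptyset$. Such a cut must separate some chain point $z_i$ from both $z_{i-1}$ and $x_i$, in one of the two chains. Otherwise, induction along the chains would give both $z\in A$ and $z\notin A$. Taking $N$ large, we see that the cuts realizing any conflict have total weight $O(r)$.

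Discard these cuts, restrict the others to $\Gamma$, and discard those that become trivial. Since $f$ is Lipschitz, Eq.~\eqref{eq:local} holds. Each remaining cut separates some pair in $\Gamma$, so the total weight is at most $\sum_{x,y\in\Gamma}f(\|x-y\|)\le r^{-O(1)}$.

Let $A$ be a remaining cut, and let $z\in B(0,2R)$. By Carath\'eodory's theorem, the two color classes of $\Gamma\cap B(z,2r)$ have disjoint convex hulls. So some unit form is positive on the class inside $A$ and negative on the other class. This is also true if one class is empty. Rounding moves a point by at most $\tau$, so this form fits $\chi_A$ on $B(z,r)$ with tolerance $\tau$.
\end{proof}

\subsection{Walls Are Long and Nearly Parallel}\label{sec:walls}

\begin{lemma}[Comparing two fits]\label{lem:compare}
Suppose the unit forms $\psi$ and $\psi'$ both fit $\chi$ on $B(z,\rho)$ with tolerance $0<\eta\le\rho/100$, and that $|\psi(z)|\le\rho/2$. Then
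\[ \|\nabla\psi-\nabla\psi'\|\le24\eta/\rho\qquad\text{and}\qquad|\psi(z)-\psi'(z)|\le15\eta. \]
\end{lemma}

\begin{proof}
Let $\theta$ and $\theta'$ be the two gradients. Let $z_0$ be the projection of $z$ onto $\{\psi=0\}$, so that $B(z_0,\rho/2)\subseteq B(z,\rho)$.

If $\psi(y)=0$ and $\|y-z_0\|\le\rho/4$, then $\chi(y\pm2\eta\theta)=\pm1$. Hence $\psi'(y+2\eta\theta)\ge-\eta$ and $\psi'(y-2\eta\theta)\le\eta$, which gives $|\psi'(y)|\le3\eta$. Applying this at opposite ends of a diameter shows that the component of $\theta'$ orthogonal to $\theta$ has length at most $12\eta/\rho$. In particular, $|\langle\theta,\theta'\rangle|>0.9$.

Next, $\chi(z_0+\rho\theta/4)=1$, so $\psi'(z_0)+\rho\langle\theta,\theta'\rangle/4\ge-\eta$. Thus $\langle\theta,\theta'\rangle\ge-16\eta/\rho$, and the inner product must be positive. It follows that $\|\theta-\theta'\|\le24\eta/\rho$. Finally,
\[ |\psi(z)-\psi'(z)|\le|\psi'(z_0)|+\|\theta-\theta'\|\,\rho/2\le15\eta.\qedhere \]
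\end{proof}

For the rest of this subsection, fix a locally flat $A$. A \emph{boundary point} is a point at which $\chi_A$ takes both values in every neighborhood.

\begin{lemma}[Walls are long]\label{lem:wall}
For each boundary point $z\in B(0,L)$, there is a unit form $\psi_z$ with $\psi_z(z)=0$ and the following property. For every $y\in B(0,2R)$ with $\psi_z(y)=0$, the form $\psi_z$ fits $\chi_A$ on $B(y,r)$ with tolerance $O(r^4)$.
\end{lemma}

\begin{proof}
Take a unit form that fits on $B(z,r)$ with tolerance $\tau$. Since $z$ is a boundary point, its value at $z$ lies in $[-\tau,\tau]$. Subtract this value to obtain $\psi_z$, which fits with tolerance $2\tau$.

Given $y$, choose points $z=z_0,z_1,\dots,z_n=y$ along the segment $[z,y]$, with steps of length at most $r/2$ and $n=O(R/r)=O(r^{-3})$. Let $\psi_0=\psi_z$. For $i\ge1$, let $\psi_i$ fit on $B(z_i,r)$ with tolerance $\tau$.

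Both $\psi_i$ and $\psi_{i+1}$ fit on $B(z_i,r/2)$ with tolerance $2\tau$. If $|\psi_i(z_i)|\le r/4$, then Lemma~\ref{lem:compare} gives
\[ \sup_{B(0,3R)}|\psi_{i+1}-\psi_i|=O(\tau R/r)=O(r^7). \]
By induction, $|\psi_i-\psi_z|=O(ir^7)=O(r^4)$ on $B(0,3R)$. As $\psi_z(z_i)=0$, this bound keeps the hypothesis $|\psi_i(z_i)|\le r/4$ valid at every step. At the last step, $\psi_n$ fits on $B(y,r)$ and differs from $\psi_z$ by $O(r^4)$.
\end{proof}

We call $\{\psi_z=0\}$ the \emph{wall} through $z$, and write $\theta_z=\nabla\psi_z$.

\begin{lemma}[Walls are nearly parallel]\label{lem:parallel}
If $z,z'\in B(0,L)$ are boundary points, then the component of $\theta_{z'}$ orthogonal to $\theta_z$ has length at most $2L/R=2r^{7/4}$.
\end{lemma}

\begin{proof}
Suppose the component is longer. We have $|\psi_{z'}(z)|\le2L$. Move from $z$ inside its wall, along this component or against it. Within distance $R$ we reach a point $y\in B(0,2R)$ that lies on both walls. By Lemma~\ref{lem:wall}, both forms fit on $B(y,r)$ with tolerance $O(r^4)$. Lemma~\ref{lem:compare} gives $\|\theta_z-\theta_{z'}\|=O(r^3)$, which is a contradiction for small $r$.
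\end{proof}

\subsection{Replacing Cuts by Slabs}\label{sec:slabs}

\begin{lemma}\label{lem:slab}
Let $w_A$ be the weights of Lemma~\ref{lem:local}. There are unit vectors $\theta_A$ and step functions $\phi_A:\R\to\{0,1\}$, constant on $(-\infty,-L]$ and on $[L,\infty)$, such that uniformly for $x,y\in B(0,L)$,
\begin{equation}\label{eq:slab}
\sum_Aw_A\,\big|\phi_A(\langle\theta_A,x\rangle)-\phi_A(\langle\theta_A,y\rangle)\big|=f(\|x-y\|)+O(r).
\end{equation}
\end{lemma}

\begin{proof}
If $A$ has a boundary point $z\in B(0,L)$, choose one and let $\theta_A=\theta_z$. Otherwise, choose $\theta_A$ arbitrarily. For $|s|\le L$, put $\phi_A(s)=\one[\chi_A(s\theta_A)=1]$, and extend by the values at $\pm L$.

Fix $x\in B(0,L)$, and write $x_A=\langle\theta_A,x\rangle\theta_A$. By Eq.~\eqref{eq:local}, it suffices to show that the cuts with $\chi_A(x)\ne\chi_A(x_A)$ have total weight $O(r)$.

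For such a cut, the segment $[x,x_A]\subseteq B(0,L)$ contains a boundary point $z'$. The vector $x-z'$ is orthogonal to $\theta_A$ and has length at most $L$. By Lemma~\ref{lem:parallel},
\[ |\psi_{z'}(x)|\le2L^2/R=2r^{3/2}. \]
Choose a coordinate vector $e_i$ with $|\langle\theta_{z'},e_i\rangle|\ge1/\sqrt d$. At the two points $x\pm re_i/2$, the form $\psi_{z'}$ has opposite signs and absolute value $\Omega(r)$. Both points lie within distance $r$ of the projection of $x$ onto the wall through $z'$. By Lemma~\ref{lem:wall}, they have different colors.

So every such cut separates one of the $d$ pairs $x\pm re_i/2$, and these pairs do not depend on the cut. By Eq.~\eqref{eq:local}, the total weight is at most $d(f(r)+O(r))=O(r)$.
\end{proof}

\subsection{Main Result}\label{sec:keymain}

\begin{lemma}[Rigidity of locally flat cuts, formal version of Lemma~\ref{lem:key_informal}]\label{lem:key}
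Let $d\in\{1,2,\dots,\infty\}$, and let $f$ be flat. Then $f$ transforms $\ell_2^d$ to Manhattan distances if and only if $f=T_dh$ for some Lipschitz line transform $h$.
\end{lemma}

\begin{proof}
Sufficiency is part 1 of Lemma~\ref{lem:T}. For necessity when $d=1$, take $h(s)=f(|s|)$. Now let $2\le d<\infty$. All $o(1)$ terms refer to $r\to0$.

\textbf{Averaging over translations.}
Let $\zeta$ be a centered Gaussian with standard deviation $L^{2/3}$, and let $p$ be its density. With the data of Lemma~\ref{lem:slab}, define
\[ D_r(s,s')=\sum_Aw_A\,\E\,|\phi_A(\zeta+s)-\phi_A(\zeta+s')|,\qquad h_r(s)=D_r(0,s). \]
On every finite set, $D_r$ is a Manhattan distance. A change of variables gives
\[ D_r(s,s')=\sum_Aw_A\int|\phi_A(u)-\phi_A(u+s'-s)|\,p(u-s)\,\d u. \]
Let $s,s'$ range over a fixed bounded set. For small $r$, the integrand vanishes unless $|u|\le2L$. In that range, $p(u-s)/p(u)=\exp(O(L^{-1/3}))$. Therefore, uniformly on bounded sets,
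\begin{equation}\label{eq:inv}
D_r(s,s')=(1+o(1))\,h_r(s'-s).
\end{equation}

\textbf{Averaging over directions.}
Fix $t\ge0$. Let $x\in\R^d$ have independent coordinates distributed as $\zeta$. Let $y=x+tg$, where $g$ is independent of $x$ and uniform on the sphere of radius $\sqrt d$. For every $A$, the variables $\langle\theta_A,x\rangle$ and $\langle\theta_A,g\rangle$ are independent copies of $\zeta$ and $\Theta_d$. So the left side of Eq.~\eqref{eq:slab} has expectation $\E\,h_r(t\Theta_d)$.

Both points lie in $B(0,L)$ except with probability $\exp(-\Omega(r^{-1/6}))$. The total weight is at most $r^{-O(1)}$, so the exceptional event contributes $o(1)$. Hence
\begin{equation}\label{eq:avg}
\E\,h_r(t\Theta_d)=f(t)+o(1).
\end{equation}

\textbf{Taking a limit.}
Fix $t>0$, and let $|s|,|v|\le t$. For small $r$, the triangle inequality for $D_r$ and Eq.~\eqref{eq:inv} give $h_r(s)\le h_r(v)+2h_r(s-v)$. The density of $\Theta_d$ on $[-1/2,1/2]$ is at least an absolute constant $c_0>0$, since it is positive for each $d\ge2$ and converges uniformly to the Gaussian density. Averaging over $v$ and using Eq.~\eqref{eq:avg}, we get
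\[ \sup_{|s|\le t}h_r(s)\le\frac3{2t}\int_{-2t}^{2t}h_r\le\frac6{c_0}\,\E\,h_r(4t\Theta_d)\le\frac{24c}{c_0}\,t+o(1). \]
Also $|h_r(s)-h_r(s')|\le D_r(s,s')=(1+o(1))h_r(s'-s)$. So, on any bounded interval, the oscillation of $h_r$ over distances at most $t$ is at most $24ct/c_0+o(1)$.

Choose a sequence $r\to0$ along which $h_r$ converges at every rational point. The oscillation bound makes the convergence locally uniform, with a $(24c/c_0)$-Lipschitz limit $h$. By Eq.~\eqref{eq:inv}, $D_r(s,s')\to h(s'-s)$. Thus $h$ is even, and it is a line transform because the cut cone is closed. By Eq.~\eqref{eq:avg}, $T_dh=f$.

\textbf{Unbounded dimension.}
Suppose $f$ transforms $\ell_2^d$ to Manhattan distances for every finite $d$. We have found line transforms $\tilde h_d$ with $T_d\tilde h_d=f$, all with Lipschitz constant at most $24c/c_0$. A subsequence converges locally uniformly to a Lipschitz line transform $h$. The variables $\Theta_d$ converge in law to $\Theta_\infty$, and all have second moment $1$. Hence, along the subsequence, $f(t)=\E\,\tilde h_d(t\Theta_d)\to\E\,h(t\Theta_\infty)$. So $f=T_\infty h$.
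\end{proof}

\end{document}
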